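\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}

\title{Variable selection in multiple regression with a random field design:
the critical dimension is four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract}\\[2mm]
In a regression with finitely many linearly independent random predictors, the
variables that can be deleted individually can be deleted together. We ask
whether this remains true when the predictors are the values of a stationary
field on $\Z^d$, none of which is a linear function of the others. For
covariances of finite range, the answer is yes if $d\le3$ and no if $d\ge4$. An
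explicit Gaussian field on $\Z^4$ has a noiseless linear response that is
independent of all its relevant predictors. The critical dimension is the same
for conditional autoregressions. In dimension three, covariances of order
$\exp(-c|j|^{1/2})$ still give a positive answer, and the exponent $1/2$ cannot
be lowered.

\bigskip
\noindent{\large\bf Keywords}\\[2mm]
Variable selection; Random design; Stationary random field; Selection criterion;
Hereditary completeness

\section{Introduction}

For multiple regression with random design, Mbina Mbina, Nkiet and Nguessan
\cite{MNN} measure the inadequacy of a set $K$ of predictors by a criterion
$\xi_K$. It is the norm of the covariance between all the predictors and the
residual of the regression on $K$. Their method rests on a reduction: evaluate
the criterion with one variable left out at a time, and keep the set $I_1$ of
variables whose omission makes it positive. Then $\xi_{I_1}=0$. The extensions to
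spatially dependent observations \cite{EBN} and to functional data \cite{MN} also
select from a finite list. When a response depends on a whole spatial field,
however, there is one candidate for each lattice site, and the reduction requires
infinitely many deletions at once.

Related questions have been studied in three settings. In graphical models,
Montague and Rajaratnam \cite{MR} prove an infinite intersection property of
conditional independence for Gaussian processes. They assume that covariances
decay and that the eigenvalues of the covariance matrices stay away from zero and
infinity. In prediction theory, a duality formula links the prediction errors of
a sequence and of its inverse sequence \cite{CMP,Urb,KPI}. In functional
analysis, the relevant notion is hereditary completeness. It can fail for
abstract systems \cite{Mar} and for nonharmonic exponentials on an interval
\cite{BBB}; see \cite{Sem} for exponentials on a weighted interval. For a
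stationary field, the classical sufficient condition is that the spectral density
satisfy Muckenhoupt's condition $A_2$ \cite{Muc}. These results do not decide the
case of a covariance of finite range, whose spectral density may vanish and
violate $A_2$. To our knowledge, this case has not been considered before.

We show here that it is decided by the dimension of the lattice. In analytic
terms, the trigonometric system is hereditarily complete in $L^2(\T^d,w)$ for
every nonnegative trigonometric polynomial $w$ with $1/w\in L^1$ if and only if
$d\le3$. Section 2 defines the model and reformulates the question. Section 3
states the results and their consequence for selection from a sample. Section 4
describes the fields for which the reduction fails. All proofs are in Section 5.

\section{Model and criterion for selection}

We first extend the criterion of \cite{MNN} to a field of predictors, and then
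express the validity of the reduction through the spectral density. Throughout,
$\T=\R/2\pi\Z$, and integrals over tori or their subsets use normalized Haar
measure. The letters $c,C$ denote positive constants that may change from line to
line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Model and statement of the problem}

Put $I=\Z^d$ and $e_j(x)=e^{ij\cdot x}$. A \emph{design} is a real, centered,
weakly stationary field $X=(X_j)_{j\in I}$ with a spectral density $w$ such that
\begin{equation}\label{design}
\gamma(j):=\E(X_jX_0)=\int_{\T^d}e_jw,\qquad
\kappa:=\int_{\T^d}\frac1w<+\infty .
\end{equation}
The density $w$ is even. The condition $\kappa<+\infty$ is Kolmogorov's criterion
for no $X_j$ to lie in the closed span of the others. It replaces the
invertibility of the covariance matrix assumed in \cite{MNN}. The design has
\emph{finite range} if $\gamma$ has finite support, that is, if $w$ is a
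trigonometric polynomial. It is a \emph{conditional autoregression} if $1/w$ is a
trigonometric polynomial.

For $K\subset I$, let $H_K$ be the closed real span of $(X_j)_{j\in K}$, and let
$P_K$ be the orthogonal projector onto $H_K$, applied to vectors coordinatewise.
Write $H=H_I$. A \emph{response} is an $\R^q$-valued vector
\begin{equation}\label{model}
Y=U+\varepsilon ,
\end{equation}
where the coordinates of $U$ belong to $H$, and $\varepsilon$ is centered, square
integrable and independent of $X$.

Let $\cL(w)$ be the real Hilbert space of the functions $F\in L^2(\T^d,w)$ with
$F(-x)=\overline{F(x)}$. The map $X_j\mapsto e_j$ extends to an isometry of $H$
onto $\cL(w)$, and we identify these spaces. By the Cauchy--Schwarz inequality,
$L^2(w)$ and $L^2(1/w)$ embed continuously in $L^1$. The \emph{spectrum} of
$F\in L^1$ is the set of $j$ for which $\widehat F(j)=\int F\,\overline{e_j}$ is
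not zero.

Let $Z_j\in H$ correspond to $e_j/w$. Then $\E(X_kZ_j)=\delta_{jk}$, and the inner
product of $F\in\cL(w)$ with $Z_j$ is $\widehat F(j)$. The regression
coefficients and the set of \emph{relevant} predictors are
\[
\mathbf b_j=\E(YZ_j)\in\R^q,\qquad I_1=\{j\in I:\mathbf b_j\ne0\}.
\]
These coefficients determine $U$, by the uniqueness theorem for Fourier series.
The criterion $\xi_K\in[0,+\infty]$ is defined by
\[
\xi_K^2=\sum_{j\in I}\big\|\E\big((Y-P_KY)X_j\big)\big\|^2 .
\]
For a finite family of predictors, this formula gives the criterion
$\|V_{12}-V_1\Pi_KV_{12}\|$ of \cite{MNN}. We call $K$ \emph{sufficient} if
$\xi_K=0$. We say that the design has the \emph{deletion property} if $I_1$ is
sufficient for every response. The problem is to find which designs have it.

\subsection{Characterization of the deletion property}

Put $K_j=I-\{j\}$. Leaving out one variable works as it does for finitely many
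predictors.

\begin{lemma}\label{one}
A set $K$ is sufficient if and only if the coordinates of $U$ belong to $H_K$.
Moreover, $\xi_{K_j}=\|\mathbf b_j\|/\kappa$. If $K$ is sufficient, then
$I_1\subset K$, and $K-\{j\}$ is sufficient for every $j\notin I_1$.
\end{lemma}

Thus $I_1=\{j:\xi_{K_j}>0\}$, and there are two possibilities. Either $I_1$ is
the smallest sufficient set, or there is no minimal sufficient set at all.

Let $\Delta(w,K)=\E(X_0-P_KX_0)^2$ be the error of prediction from $K$ for a
design with density $w$. Note that $1/w$ is also the density of a design.

\begin{lemma}\label{char}
The following statements are equivalent:

(a) the design has the deletion property;

(b) $\int F\overline g=0$ whenever $F\in\cL(w)$ and $g\in\cL(1/w)$ have disjoint
spectra;

(c) $\Delta(w,K)\,\Delta(1/w,M)=1$ for every partition $I-\{0\}=K\cup M$.

\noindent If they fail, there is $U\in H$ of variance one that is uncorrelated
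with all its relevant predictors.
\end{lemma}

\noindent{\bf Remark 1.} Statement (b) is a standard form of hereditary
completeness (see \cite{BBB}). The identity in (c) is the duality formula
mentioned in the introduction; see \cite[formula (1.5)]{KPI} for $d=1$.

\section{Selection of variables}

This section gives conditions for the deletion property, shows that they are
sharp, and relates the property to selection from data.

\subsection{The critical dimension}

\begin{theorem}\label{pos}
A design has the deletion property in each of the following cases:

(i) $d\le3$ and $|\gamma(j)|\le C\exp(-c|j|^{1/2})$;

(ii) $d$ is arbitrary, $|\gamma(j)|\le C\exp(-c|j|)$, and the Hessian of $w$ has
rank at least $2$ at every zero of $w$.
\end{theorem}

The dimension $3$, the exponent $1/2$ and the rank $2$ are all best possible.

\begin{theorem}\label{neg}
Let $q\ge1$. In each of the following classes there is a Gaussian design, with a
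response $Y=U$ of law $N(0,\mathrm{Id}_q)$, such that $Y$ is independent of
$(X_j)_{j\in I_1}$:

(i) $d\ge4$ is given, the range is finite, and the Hessian of $w$ has rank $1$ at
every zero of $w$;

(ii) $d=3$ and $|\gamma(j)|\le C\exp(-|j|^{\beta})$, where $0<\beta<1/2$ is given.
\end{theorem}

In these models the whole field determines $Y$ exactly, while the variables with
nonzero coefficients carry no information about it. Statement (b) of Lemma
\ref{char} is symmetric in $w$ and $1/w$, so the two theorems give the following.

\begin{corollary}
Each of these statements is true if and only if $d\le3$:

(i) every design of finite range on $\Z^d$ has the deletion property;

(ii) every conditional autoregression on $\Z^d$ has the deletion property;

(iii) the duality formula holds for every design of finite range on $\Z^d$ and
every partition of $\Z^d-\{0\}$.
\end{corollary}

\noindent{\bf Remark 2.} Theorem \ref{pos} covers densities outside $A_2$. An
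example on $\T^3$ is $w=2-\cos x_1-\cos x_2+(1-\cos x_3)^2$. The product of the
means of $w$ and $1/w$ over the ball $B(0,r)$ has order $\log(1/r)$, whereas
$A_2$ requires it to be bounded.

\subsection{Consistency}

Let $(X^{(k)},Y^{(k)})_{1\le k\le n}$ be independent copies of $(X,Y)$, and put
$R(K)=\E\|Y-P_KY\|^2$ for nonrandom $K$. Since $I_1$ may be infinite, we call a
sequence of selected finite sets $\widehat I^{(n)}$ \emph{consistent} if
\[
P\big(\widehat I^{(n)}\subset I_1\big)\to1\quad\text{and}\quad
R\big(\widehat I^{(n)}\big)\to\E\|\varepsilon\|^2\ \text{ in probability}.
\]
Suppose that $X$ is Gaussian and that $w$ is known. Choose a finite linear
combination $Z_{0,n}$ of the predictors with $\E(Z_{0,n}-Z_0)^2\le1/n$, and let
$Z_{j,n}$ be its translates. Define
\begin{equation}\label{selector}
\widehat{\mathbf b}_j^{(n)}=\frac1n\sum_{k=1}^nY^{(k)}Z_{j,n}^{(k)},\qquad
\widehat I^{(n)}=\big\{j:\ |j|\le\log n,\
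\|\widehat{\mathbf b}_j^{(n)}\|>n^{-1/4}\big\}.
\end{equation}

\begin{proposition}\label{cons}
If $\xi_{I_1}=0$, the selector \eqref{selector} is consistent. If $\xi_{I_1}>0$,
no selector is consistent.
\end{proposition}

For known Gaussian designs of finite range, consistent selection is therefore
always possible when $d\le3$, and can be impossible when $d\ge4$.

\section{Examples}\label{ex}

We describe the densities behind Theorem \ref{neg}. Write $x=(t,y)$ with $t\in\T$
and $y\in\T^{d-1}$. For an integer $m\ge4$, put
\[
J=\Big(-\frac\pi m,\frac\pi m\Big),\qquad \chi(t)=\Big|\cos\frac{mt}2\Big|,\qquad
a(y)=2-\cos y_1-\cos y_2 .
\]
In dimension four, take $m=5$. For $k\in\{\pm1,\pm2\}$, let
$\tau_k(t)=\cos(t-2\pi k/5)-\cos(\pi/5)$, and define the trigonometric polynomial
\begin{equation}\label{w4}
w=\prod_{k\in\{\pm1,\pm2\}}w_k,\qquad
w_k=\big(\tau_k(t)-a(y)\big)^2+a(y)^3+\big(1-\cos(y_3-2\pi k/5)\big)^2 .
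\end{equation}
In dimension three, take $m$ large and
\begin{equation}\label{w3}
w=a(y)+h(t),\qquad
h(t)=\begin{cases}\exp\big(-\chi(t)^{-(1-3/m)}\big),&t\in J,\\[1mm]
\exp\big(-\chi(t)^{-(1-1/m)}\big),&t\notin J,\end{cases}
\end{equation}
with $h=0$ at the zeros of $\chi$. In both cases, the variables that can be
deleted individually but not together lie on a single lattice line. They are
indexed by
\begin{equation}\label{S}
S=(\Z-\Lambda)\times\{0\}^{d-1},\qquad
\Lambda=\{km:k\ge1\}\cup\{1-km:k\ge1\}.
\end{equation}

Both densities are chosen so that $\int w(t,y)^{-1}dy$ blows up at different
rates on the two sides of each endpoint of $J$. In \eqref{w4} this comes from
curvature: $1/w_k$ concentrates along the hypersurface $\tau_k(t)=a(y)$, which
lies in the region $\tau_k\ge0$. Weights that behave differently in adjacent
sectors also underlie Zhikov's examples of non-density of smooth functions in
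weighted Sobolev spaces \cite{Zhi}.

\section{Proofs}

\subsection{Proof of Lemma \ref{one}}

Since $\varepsilon$ is orthogonal to $H$, we may replace $Y$ by $U$ in $\xi_K$ and
in $\mathbf b_j$. The coordinates of $U-P_KU$ lie in $H$, so they are orthogonal
to every $X_j$ only if they vanish. This proves the first assertion.

We have $H=H_{K_j}+\R X_j$ and $0\ne Z_j\perp H_{K_j}$. Hence $Z_j$ spans the
orthogonal complement of $H_{K_j}$ in $H$. As $\E Z_j^2=\kappa$, we get
$U-P_{K_j}U=\mathbf b_jZ_j/\kappa$, and so $\xi_{K_j}=\|\mathbf b_j\|/\kappa$.

Let $K$ be sufficient. If $j\notin K$, then $Z_j\perp H_K$ and $\mathbf b_j=0$. If
$j\in K$, write $U=U'+\mathbf cX_j$ with the coordinates of $U'$ in $H_{K-\{j\}}$.
Taking covariances with $Z_j$ gives $\mathbf c=\mathbf b_j$, so $U=U'$ when
$j\notin I_1$.\qed

\subsection{Proof of Lemma \ref{char}}

Let $\widetilde H_K$ be the space of the elements of $H$ that are orthogonal to
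$Z_j$ for all $j\notin K$, that is, whose spectrum lies in $K$. It contains $H_K$.
Put $D_K=\widetilde H_K\cap H_K^\perp$. We show that each statement is equivalent
to the vanishing of all the spaces $D_K$.

(a) The coordinates of $U$ always lie in $\widetilde H_{I_1}$, so $D_{I_1}=\{0\}$
implies that $I_1$ is sufficient. Conversely, let $U\in D_K$ have variance one.
Its relevant set is contained in $K$, so $U\perp H_{I_1}$ and $I_1$ is not
sufficient. This also proves the last assertion of the lemma.

(b) The map $G\mapsto g=wG$ is an isometry of $\cL(w)$ onto $\cL(1/w)$. We have
$G\perp H_K$ if and only if $\widehat g$ vanishes on $K$, and the inner product of
$F$ and $G$ is $\int F\overline g$. Thus (b) says that
$\widetilde H_K\perp H_K^\perp$ for all $K$, which means $D_K=\{0\}$.

(c) Let $N$ be the orthogonal complement of $\{Z_j:j\in M\}$ in $H$. By the same
isometry, $\Delta(1/w,M)$ is the squared norm of the projection of $Z_0$ onto $N$.
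Its reciprocal is therefore the minimum of $\E V^2$ over the set
$\{V\in N:\E(VZ_0)=1\}=X_0+\widetilde H_K$. Hence
\[
\Delta(w,K)\,\Delta(1/w,M)=
\frac{\operatorname{dist}(X_0,H_K)^2}{\operatorname{dist}(X_0,\widetilde H_K)^2},
\]
and this equals $1$ if and only if $X_0\perp D_K$. By stationarity, (c) says that
$X_j\perp D_K$ for all $K$ and all $j\notin K$. The same relation is automatic for
$j\in K$, so (c) means that every $D_K$ is zero.\qed

\subsection{Proof of Theorem \ref{pos}}

Let $A_r$ be the operator of averaging over balls of radius $r$ in $\T^d$. Under
$A_2$, these operators are uniformly bounded on $L^2(1/w)$. In the next lemma they
need not be, but each function has its own sequence of good radii. The symmetry of
the functions involved plays no role in this subsection.

We use Glaeser's observation \cite{Gla} that $\sqrt w$ is Lipschitz if $w\ge0$ is
$C^2$ on $\T^d$. Indeed, if $L$ bounds the Hessian, Taylor's formula gives
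$0\le w-s|\nabla w|+Ls^2/2$ for all $s>0$, so $|\nabla w|^2\le2Lw$.

\begin{lemma}\label{moll}
Suppose that $w$ is $C^2$ and that, for all small $r$,
\begin{equation}\label{log}
\sup_x A_r(1/w)(x)\le Cr^{-2}\log(1/r).
\end{equation}
Then the design has the deletion property.
\end{lemma}

\begin{proof}
After multiplying $w$ by a constant, we may assume that $\rho=\sqrt w$ is
$1$-Lipschitz. Let $F\in L^2(w)$ and $g\in L^2(1/w)$ have disjoint spectra. The
function $A_rg$ is bounded, and its spectrum is contained in that of $g$. Thus
$x\mapsto\int F(x+z)\overline{A_rg(z)}\,dz$ is continuous and all its Fourier
coefficients vanish. Its value at $0$ gives
\begin{equation}\label{orth}
\int F\,\overline{A_rg}=0 .
\end{equation}
If $\rho(x)>2r$, then $\rho\ge\rho(x)/2$ on $B(x,r)$, so $A_r(1/w)(x)\le4/w(x)$.
By Jensen's inequality, Fubini's theorem and \eqref{log},
\begin{equation}\label{split}
\int\frac{|A_rg|^2}w\le\int|g|^2A_r(1/w)
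\le4\int\frac{|g|^2}w+Cr^{-2}\log(1/r)\int_{\{\rho\le2r\}}|g|^2 .
\end{equation}
Put $\eta_k=4^k\int_{\{\rho\le2^{1-k}\}}|g|^2$. Summing a geometric series gives
\[
\sum_{k\ge1}\eta_k=\int|g|^2\sum_{k\ge1:\ 2^k\le2/\rho}4^k
\le\frac{16}3\int\frac{|g|^2}w<+\infty .
\]
Since $\sum1/k$ diverges, $\liminf k\eta_k=0$. By \eqref{split}, a subsequence of
$(A_{2^{-k}}g)$ is bounded in $L^2(1/w)$, and a further subsequence converges
weakly there. The limit is $g$, because $A_rg\to g$ in $L^1$. Passing to the limit
in \eqref{orth} gives $\int F\overline g=0$, and Lemma \ref{char} applies.
\end{proof}

It remains to verify \eqref{log}. In case (ii), $w$ is real analytic. In case (i),
for a multi-index $\alpha$ of length $k$,
\[
|\partial^\alpha w|\le C\sum_j|j|^ke^{-c|j|^{1/2}}\le C^{k+1}(k!)^2 .
\]
Functions that satisfy such bounds locally form the Gevrey class of order $2$. Like
the analytic class, it is stable under differentiation and composition, and the
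implicit function theorem holds within it \cite{Kom,RS}.

By compactness, it suffices to prove the bound in \eqref{log} for $x$ in a
neighborhood of each point $x_0$. This is clear if $w(x_0)>0$. If $w(x_0)=0$, then
$w(x)\le C|x-x_0|^2$, and \eqref{design} forces $d\ge3$. We fix such a zero and
take it as the origin.

\medskip
\noindent\emph{Step 1: the Hessian has rank at least two.} Only case (i), with
$d=3$, needs proof. Suppose that the kernel of the Hessian contains a plane. Choose
orthonormal coordinates $(s,z)\in\R\times\R^2$ in which this plane is $s=0$. The
Taylor expansion of $w(0,z)$ has no terms of degree at most two. It has no cubic
term either, since $w\ge0$. So $w(0,z)\le C|z|^4$, and the Lipschitz property of
$\sqrt w$ gives $w(s,z)\le C(s^2+|z|^4)$. For small $z$, it follows that
\[
\int_{|s|\le|z|^2}\frac{ds}{w(s,z)}\ge\frac c{|z|^2}.
\]
This is not integrable near $0$ in $\R^2$, contrary to \eqref{design}.

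\medskip
\noindent\emph{Step 2: a local form of $w$.} Choose orthonormal coordinates
$(y,z)\in\R^2\times\R^{d-2}$ in which $\partial_y^2w(0)$ is positive definite. Near
$0$, the equation $\partial_yw(y,z)=0$ has a solution $y=\phi(z)$ with $\phi(0)=0$.
Put $\psi(z)=w(\phi(z),z)\ge0$. Taylor's formula in $y$ gives, near the origin,
\begin{equation}\label{normal}
w(y,z)\asymp|y-\phi(z)|^2+\psi(z).
\end{equation}
The function $\psi$ is Gevrey of order $2$ in case (i), and analytic in case (ii).
We shall use the identity
\begin{equation}\label{disc}
\int_{\{y\in\R^2:\,|y|<r\}}\frac{dy}{|y|^2+\psi}=\pi\log\Big(1+\frac{r^2}\psi\Big).
\end{equation}
Together with \eqref{design} and \eqref{normal}, it shows that $\log(1/\psi)$ is
integrable near $0$.

\medskip
\noindent\emph{Step 3: $\psi$ vanishes to finite order.} Suppose that all
derivatives of $\psi$ vanish at $0$. In case (ii), $\psi$ is then zero near $0$. In
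case (i), $z$ is a real variable, and Taylor's formula gives
$\psi(z)\le C(Ck|z|)^k$ for every $k\ge1$. The choice
$k=\lfloor1/(eC|z|)\rfloor$ yields $\psi(z)\le Ce^{-c/|z|}$. In both cases
$\log(1/\psi)$ is not integrable, a contradiction. After a rotation of the $z$
coordinates, there is therefore an integer $\nu\ge1$ such that
$|\partial_{z_1}^\nu\psi|\ge c$ on a small cube around $0$.

\medskip
\noindent\emph{Step 4: the averages.} On every segment of this cube parallel to
the $z_1$ axis, we have the sublevel estimate (see \cite{CCW})
\[
\big|\{z_1:\psi(z)\le\lambda\}\big|\le C\lambda^{1/\nu}.
\]
To see this, note that a set of measure $\mu>0$ contains $\nu+1$ points at mutual
distances at least $\mu/(2\nu)$. The divided difference of $\psi$ at such points
of the sublevel set has modulus at least $c/\nu!$ and at most
$(\nu+1)\lambda(2\nu/\mu)^\nu$.

Consequently, on any such segment of small length $2r$,
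\begin{equation}\label{seg}
\int\log\Big(1+\frac1\psi\Big)dz_1\le2r\log2+\int_0^\infty
\min\big(2r,Ce^{-s/\nu}\big)\,ds\le Cr\log(1/r).
\end{equation}
Now take a ball $B(x,r)$ close to the origin. For fixed $z$, its section is a disc
of radius at most $r$. The integral of a radially decreasing function over a disc
is largest when the disc is centered. By \eqref{normal} and \eqref{disc}, the
integral of $1/w$ over the section is thus at most $C\log(1+1/\psi(z))$. We
integrate in $z_1$ by \eqref{seg}, and then in the other $d-3$ coordinates:
\[
\int_{B(x,r)}\frac1w\le Cr^{d-2}\log(1/r).
\]
This is \eqref{log}, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{neg}}

We use the notation of Section \ref{ex}. The next lemma reduces the problem to
estimates on one marginal of $1/w$. The power functions in its proof are of the
kind used by Levinson \cite{Lev} for exponentials whose frequencies form two
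shifted half-progressions.

\begin{lemma}\label{lift}
Let $w$ be the density of a design. Suppose that $w$ is bounded, and put
$W(t)=\int_{\T^{d-1}}w(t,y)^{-1}dy$. If
\begin{equation}\label{cond}
\int_J\chi^{-2/m}\,W<+\infty\qquad\text{and}\qquad
\int_{\T-J}\frac{\chi^{-2+2/m}}W<+\infty ,
\end{equation}
then the design does not have the deletion property.
\end{lemma}

\begin{proof}
Put $\theta=1-1/m$. Using principal powers, define
\begin{align*}
f(t)&=1-(1+e^{imt})^{-\theta}+e^{-i(m-1)t}(1+e^{-imt})^{-\theta},\\
v(t)&=\mathbf 1_J(t)\,(1+e^{-imt})^{-1/m}.
\end{align*}
For $0<\alpha<1$, the function $(1+\zeta)^{-\alpha}$ belongs to the Hardy space
$H^1$ of the disc. The Fourier coefficients of its boundary values are therefore
its Taylor coefficients. It follows that the spectrum of $f$ lies in the set
$\Lambda$ of \eqref{S}.

For $t\in J$, we have $1+e^{\pm imt}=2\chi(t)e^{\pm imt/2}$ with $|mt/2|<\pi/2$.
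The last two terms of $f$ then cancel, and we obtain
\begin{equation}\label{onJ}
f(t)=1,\qquad v(t)=e^{it}(1+e^{imt})^{-1/m}\qquad(t\in J).
\end{equation}
Substitute $s=mt$ in each of the two expressions for $v$. This gives
\begin{align*}
\widehat v(km)&=\frac1{2\pi m}\int_{-\pi}^{\pi}(1+e^{-is})^{-1/m}e^{-iks}\,ds,\\
\widehat v(1-km)&=\frac1{2\pi m}\int_{-\pi}^{\pi}(1+e^{is})^{-1/m}e^{iks}\,ds .
\end{align*}
Both integrals vanish for $k\ge1$, and the first formula gives
$\widehat v(0)=1/m$. Hence $\widehat v=0$ on $\Lambda$, while \eqref{onJ} shows
that $\int_\T f\overline v=1/m$.

Now define on $\T^d$
\[
F(t,y)=\frac{f(t)}{w(t,y)W(t)},\qquad g(t,y)=v(t).
\]
Both functions are changed into their conjugates by $x\mapsto-x$. Moreover,
\[
\int_{\T^d}|F|^2w=\int_\T\frac{|f|^2}W,\qquad
\int_{\T^d}\frac{|g|^2}w=\int_J(2\chi)^{-2/m}\,W .
\]
These are finite by \eqref{cond}, since $|f|\le C\chi^{-\theta}$, $f=1$ on $J$, and
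$W\ge1/\sup w$. So $F\in\cL(w)$ and $g\in\cL(1/w)$.

The spectrum of $g$ lies in $S$. Since $\int F(t,y)\,dy=f(t)$, we have
$\widehat F(\ell,0)=\widehat f(\ell)$ for $\ell\in\Z$, so $\widehat F$ vanishes on
$S$. The two spectra are disjoint, yet
$\int F\overline g=\int f\overline v=1/m$. Statement (b) of Lemma \ref{char} fails.
\end{proof}

In both examples we use the following fact. The image of Haar measure under $a$
has a density on $(0,1)$ that is bounded above and below. Indeed, with
$u_l=\sqrt2\sin(y_l/2)$ and $|y_l|\le\pi$, we have $a=u_1^2+u_2^2$, and the Jacobian
of this change of variables is bounded above and below on $\{a\le1\}$.

\medskip
\noindent\emph{The density \eqref{w4}.} It is a nonnegative trigonometric
polynomial. It is even because $w_k(-x)=w_{-k}(x)$. The zeros of $w_k$ are given by
\[
\tau_k(t)=0,\qquad y_1=y_2=0,\qquad y_3=2\pi k/5 .
\]
The four zero sets are thus disjoint. The zeros of $\tau_k$ are simple, and at a
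zero of $w_k$ the only nonzero entry of its Hessian is
$\partial_t^2w_k=2\tau_k'(t)^2$. So the Hessian of $w$ has rank one at each zero.
The continuous function $\sum_k\prod_{l\ne k}w_l$ never vanishes, which gives
$1/w\asymp\sum_k1/w_k$. Therefore
\begin{equation}\label{Wsum}
W(t)\asymp\sum_k\Phi(\tau_k(t)),\qquad
\Phi(\tau)=\int_{\T^3}\frac{dy}{(\tau-a)^2+a^3+(1-\cos y_3)^2}.
\end{equation}

We estimate $\Phi$ for $0<|\tau|\le2$. The region $a\ge1$ contributes at most $1$.
Since $(1-\cos y_3)^2\asymp y_3^4$ on $[-\pi,\pi]$, we have
$\int_\T(D+(1-\cos y_3)^2)^{-1}dy_3\asymp D^{-3/4}$ for bounded $D>0$. Hence
\[
\Phi(\tau)\asymp\int_0^1\big((\tau-s)^2+s^3\big)^{-3/4}ds .
\]
For $\tau<0$, this integral is at most
$\int_0^\infty(|\tau|+s)^{-3/2}ds=2|\tau|^{-1/2}$. For $0<\tau\le1/2$, the range
$|s-\tau|>\tau/2$ contributes at most $C\tau^{-1/2}$. The remaining range
contributes an amount comparable to
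\[
\int_{|u|\le\tau/2}(u^2+\tau^3)^{-3/4}du
=\tau^{-3/4}\int_{|u|\le1/(2\sqrt\tau)}(1+u^2)^{-3/4}du\asymp\tau^{-3/4}.
\]
For $1/2\le\tau\le2$, we have $\Phi\asymp1$. In summary,
\begin{equation}\label{Phi}
\Phi(\tau)\le C|\tau|^{-1/2}\quad(\tau<0),\qquad
\Phi(\tau)\asymp\tau^{-3/4}\quad(\tau>0).
\end{equation}

The zeros of $\chi$ divide $\T$ into $J$ and the four arcs $J_k=J+2\pi k/5$. The
function $\tau_k$ is positive exactly on $J_k$, where $\tau_k\asymp\chi$, and
$|\tau_k|\ge c\chi$ everywhere. By \eqref{Wsum} and \eqref{Phi},
\[
W\le C\chi^{-1/2}\ \text{ on }J,\qquad W\asymp\chi^{-3/4}\ \text{ on }\T-J .
\]
As $\chi$ is comparable to the distance to its zeros, $W$ is integrable and
\eqref{design} holds. With $m=5$, the two integrands in \eqref{cond} are bounded by
$C\chi^{-9/10}$ and $C\chi^{-17/20}$. Lemma \ref{lift} applies. For $d>4$, regard
$w$ as constant in the additional variables. This changes neither $W$ nor the rank
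of the Hessian.

\medskip
\noindent\emph{The density \eqref{w3}.} It is even and bounded. Since $h\le1/e$,
\[
W(t)\asymp\int_0^1\frac{ds}{s+h(t)}\asymp\log\frac1{h(t)} .
\]
Thus $W\asymp\chi^{-1+3/m}$ on $J$, and $W\asymp\chi^{-1+1/m}$ on $\T-J$. So
\eqref{design} holds, and both integrands in \eqref{cond} are comparable to
$\chi^{-1+1/m}$. Lemma \ref{lift} applies again.

We now bound the covariance. Put $\alpha_0=1-3/m$, and let $t$ be at distance
$\delta>0$ from the zeros of $\chi$. Near $t$, the function $\chi$ agrees with one
of the entire functions $\pm\cos(m\zeta/2)$, which we denote by $\chi(\zeta)$. On a
complex disc $|\zeta-t|\le c\delta$, we have $|\chi(\zeta)-\chi(t)|\le\chi(t)/2$.
For $\alpha_0\le\alpha\le1$, it follows that
\[
\operatorname{Re}\chi(\zeta)^{-\alpha}\ge\tfrac12\chi(t)^{-\alpha}
\ge c\,\delta^{-\alpha_0}
\]
on this disc. Cauchy's inequalities give
\[
|h^{(k)}(t)|\le k!\,(c\delta)^{-k}\exp(-c\delta^{-\alpha_0}).
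\]
All derivatives thus tend to $0$ at the zeros of $\chi$, so $h$ is smooth.
Maximizing over $\delta$ gives $\sup|h^{(k)}|\le(Ck^\omega)^k$ for $k\ge1$, where
$\omega=1+1/\alpha_0$. Integration by parts yields
$|\widehat h(\ell)|\le(Ck^\omega/|\ell|)^k$. For large $|\ell|$, we choose
$k=\lfloor(|\ell|/(eC))^{1/\omega}\rfloor$. Since $a$ is a trigonometric
polynomial, we conclude that
\begin{equation}\label{decay}
|\gamma(j)|\le C\exp\big(-c|j|^{(m-3)/(2m-3)}\big).
\end{equation}
We take $m$ so large that $(m-3)/(2m-3)>\beta$.

\medskip
\noindent\emph{The response.} Let $X$ be Gaussian with one of the two densities.
Lemma \ref{char} provides $U\in H$ of variance one that is uncorrelated with its
relevant predictors. Place independent copies of $X$ on the $q^d$ cosets of $q\Z^d$.
The resulting field is a Gaussian design with density $w(qx)$. In case (i), its
range is finite and the Hessian still has rank one at the zeros. In case (ii), it
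satisfies \eqref{decay} with other constants, and hence the required bound.

Let the coordinates of $Y$ be the copies of $U$ on $q$ different cosets. Then $Y$
has law $N(0,\mathrm{Id}_q)$. Each $Z_j$ belongs to the closed span of the
predictors in the coset of $j$, so $I_1$ is the union of the $q$ corresponding
copies of the relevant set of $U$. Each coordinate of $Y$ is uncorrelated with its
own relevant predictors and with all predictors in the other cosets. As all these
variables are jointly Gaussian, $Y$ is independent of $(X_j)_{j\in I_1}$.\qed

\subsection{Proof of Proposition \ref{cons}}

We have $R(K)=\E\|\varepsilon\|^2+\E\|U-P_KU\|^2$, which does not increase when $K$
grows. If $\xi_{I_1}>0$, then $R(K)\ge R(I_1)>\E\|\varepsilon\|^2$ for every
$K\subset I_1$. The two requirements for consistency are then incompatible.

Suppose that $\xi_{I_1}=0$. The bias of $\widehat{\mathbf b}_j^{(n)}$ has norm at
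most $(\E\|Y\|^2/n)^{1/2}$. The quantities $\E(\|Y\|^2Z_{j,n}^2)$ are bounded
uniformly in $j$ and $n$, because $U$ and $Z_{j,n}$ are Gaussian with bounded
variances and $\varepsilon$ is independent of $Z_{j,n}$. Thus
$\E\|\widehat{\mathbf b}_j^{(n)}-\mathbf b_j\|^2\le C/n$, and
\[
P\Big(\max_{|j|\le\log n}\|\widehat{\mathbf b}_j^{(n)}-\mathbf b_j\|>n^{-1/4}\Big)
\le C(1+\log n)^dn^{-1/2}\to0 .
\]
Hence $P(K\subset\widehat I^{(n)}\subset I_1)\to1$ for every finite $K\subset I_1$.
The infimum of $R(K)$ over these sets is $R(I_1)=\E\|\varepsilon\|^2$, which proves
consistency.\qed

\end{document}
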